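# MARGINAL VALUES OF AN ARBITRARY LINEAR PROGRAM UNDER SIMULTANEOUS CHANGES IN MATRIX COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

Let $z(\theta)$ be the optimal value of a linear program with matrix $F+\theta G$, and let $r$ be the rank of $G$. The classical formulas for the derivative of $z$ require nondegeneracy or a regularity condition, and can be wrong even when $z$ is constant. We give a formula that requires neither. At every $\bar\theta$ with $z(\bar\theta)$ finite, the right derivative of $z$, finite or infinite, is the optimal value of an explicit staircase linear program with $2r+2$ periods. Mills's max-min formula is its truncation to two periods.

A single linear system with $4r+1$ periods decides whether $z$ is finite just to the right of $\bar\theta$. If it is, any solution determines $z$ there exactly. Similar systems describe the limits of the feasible and optimal sets, and give the marginal value for a continuously differentiable objective whose maximizers stay bounded. The local form of $z$ can also be found from $4r+1$ ordinary linear programs of essentially the original size.

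*Key words:* Sensitivity Analysis, Marginal Value, Degeneracy, Singular Perturbation, Asymptotic Linear Programming.

## 1. Introduction

We study the program

$$P(\theta):\qquad z(\theta)=\max\{c\cdot x \mid (F+\theta G)x=b,\ x\ge 0\},$$

where $F$ and $G\neq0$ are real $m\times n$ matrices. Freund [11] was led to it by averaging and blending constraints. It also arises in Markov decision problems with a small interest rate or rare transitions [2], and in games whose players tremble [9]. The basic question is how $z$ responds when $\theta$ moves away from a given value $\bar\theta$.

The classical answer is due to Mills [15] and Williams [20]. If the primal and dual optimal sets $X^*$ and $\Pi^*$ at $\bar\theta$ are nonempty and bounded, then

$$z'_+(\bar\theta)=\sup_{x\in X^*}\ \inf_{\pi\in\Pi^*}\ (-\pi Gx). \tag{1}$$

Boundedness is a real restriction. It fails, for example, whenever an equation is redundant or some variable is zero throughout the feasible set. Formula (1) may then be false. Consider

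$$\max\{x_1 \mid x_1+x_2=\theta(x_3-x_4),\quad x_3+x_4=1,\quad \theta x_1=0,\quad x\ge0\}. \tag{2}$$

Here $z(\theta)=0$ for every $\theta$, but at $\bar\theta=0$ the right side of (1) equals 1.

Earlier work on such cases follows three lines. The first retains a hypothesis on the point or on the direction. Bonnans and Shapiro [3] present the theory under directional regularity conditions. Freund [11] derives the Taylor series of $z$ from an optimal basis and shows that it is valid outside a finite set of values of $\bar\theta$. He also gives a lexicographic test of whether a given basis stays optimal. When the basis does not, no derivative is obtained.

The second line treats $\theta-\bar\theta$ as an infinitesimal. Jeroslow [14] runs the simplex method over the field of rational functions, and Filar, Altman and Avrachenkov [10] run it on Laurent series. No polynomial bound on the number of pivots is known for these methods. For rational data one can instead substitute a tiny value of polynomial bit length. Polynomial running time in the bit model is therefore already known; see [5, 9] for algorithms in the setting of games. Such procedures do not yield a formula, and the substituted value depends on the bit length of the data.

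The third line, the closest to ours, seeks a *limiting linear program* that is free of the parameter. See Pervozvanskii and Gaitsgori [17] and Avrachenkov et al. [1, 2]. These constructions use boundedness, rank or Slater-type hypotheses. The later ones adjoin equations for higher terms of the solution, with sign constraints on index sets found by auxiliary programs.

Our main result removes all regularity hypotheses. Put $A=F+\bar\theta G$ and $r=\operatorname{rank}G$, and suppose only that $\bar z=z(\bar\theta)$ is finite. Then $z'_+(\bar\theta)$ exists in $[-\infty,+\infty]$ and is the optimal value of

$$\begin{aligned}
\text{maximize}\quad & c\cdot x^1-\bar z\,t_1\\
\text{subject to}\quad & Ax^i+Gx^{i-1}=t_i\,b,\quad x^i\ge0, && i=-r,\dots,r+1,\\
& c\cdot x^i\ge \bar z\,t_i, && i=-r,\dots,0.
\end{aligned} \tag{3}$$

The variables are $x^{-r},\dots,x^{r+1}$ and $t_1,\dots,t_{r+1}$. By convention $x^{-r-1}=0$, $t_0=1$, and $t_i=0$ for $i<0$. To our knowledge, this is the first linear programming formula for the marginal value that holds for every linear program with a finite optimum.

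The obstacle to such a formula is that a series is nonnegative near zero when its coefficients are *lexicographically* nonnegative, and this is not a polyhedral condition. We remove the obstacle by multiplying the whole solution by an unknown scalar series, whose coefficients are the $t_i$. The use of a multiplier to make coefficients nonnegative goes back to Pólya [18]; Einsiedler, Mouat and Tuncel [8] study it for modules of polynomial vectors. That the rank of $G$ limits the number of relevant terms was observed, for a fixed basis, in [11].

Section 2 proves (3) and its analogue for every order. Section 3 obtains the entire local form of $z$ from one linear system, describes the limiting solutions, and treats nonlinear objectives. Section 4 gives a method that solves only programs of essentially the original size, and shows that the number of periods must grow with $r$.

All of these results are local and concern one direction $G$ at a time. Maximizing or minimizing $z$ over an interval is NP-hard [4].

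## 2. Marginal values without regularity conditions

We set $z(\theta)=-\infty$ if $P(\theta)$ is infeasible and $z(\theta)=+\infty$ if it is unbounded, and use the same convention for other maximization problems. Write

$$\varepsilon=\theta-\bar\theta,\qquad A_\varepsilon=A+\varepsilon G,\qquad Z(\varepsilon)=z(\bar\theta+\varepsilon).$$

Let $X(\varepsilon)$ and $X^*(\varepsilon)$ be the feasible and optimal sets of $P(\bar\theta+\varepsilon)$. The phrase "for small $\varepsilon$" means for all sufficiently small positive $\varepsilon$, and all $O$-terms refer to $\varepsilon\downarrow0$. The left side of $\bar\theta$ is treated by replacing $G$ with $-G$. Data $A$, $b$, $c$ that are polynomial in $\varepsilon$ reduce to this form on introducing variables equal to $\varepsilon^ix_j$ and $\varepsilon^i$.

For $q\ge r$, and with the conventions of (3), define the staircase system

$$S(q):\qquad Ax^i+Gx^{i-1}=t_i\,b,\quad x^i\ge0,\qquad i=-r,\dots,q.$$

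With a solution we associate

$$x(\varepsilon)=\sum_{i=-r}^q x^i\varepsilon^i,\qquad t(\varepsilon)=1+\sum_{i=1}^q t_i\varepsilon^i.$$

These satisfy $x(\varepsilon)\ge0$ for $\varepsilon>0$, and

$$A_\varepsilon x(\varepsilon)-t(\varepsilon)b=\varepsilon^{q+1}Gx^q. \tag{4}$$

Let $k\ge0$ and let $\varphi(\varepsilon)=\sum_{j=0}^{k-1}\varphi_j\varepsilon^j$ be any polynomial, with $\varphi=0$ if $k=0$. Put

$$w_i=c\cdot x^i-\sum_{j=0}^{k-1}\varphi_j\,t_{i-j},\qquad i=-r,\dots,k.$$

Thus $w_i$ is the coefficient of $\varepsilon^i$ in $c\cdot x(\varepsilon)-t(\varepsilon)\varphi(\varepsilon)$. Consider the linear program

$$L_k(\varphi):\qquad \text{maximize } w_k\quad\text{subject to } S(k+r)\ \text{ and }\ w_i\ge0\ \text{ for } -r\le i<k.$$

**Theorem 1.** *For all data $F,G,b,c,\bar\theta$ and all $k$ and $\varphi$ as above, the limit*

$$\lim_{\varepsilon\downarrow0}\frac{Z(\varepsilon)-\varphi(\varepsilon)}{\varepsilon^k}$$

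*exists in $[-\infty,+\infty]$ and equals the optimal value of $L_k(\varphi)$.*

The case $k=0$ gives the right limit of $z$. The case $k=1$, $\varphi=\bar z$ is (3). If the right limit is finite, the successive Taylor coefficients are obtained by taking for $\varphi$ the part of the series already found.

To see the relation with (1), keep only periods 0 and 1 of (3). The constraints of period 0 say that $x^0\in X^*$. For fixed $x^0$, the problem in $(x^1,t_1)$ has the dual

$$\min\{-\pi Gx^0 \mid \pi A\ge c,\ \pi\cdot b=\bar z\}.$$

The two-period value is therefore exactly the right side of (1). In the full program, the earlier periods allow for primal solutions that diverge as $\varepsilon\downarrow0$. The later periods detect constraints that act only at higher order.

The proof uses four lemmas. The first three are standard facts, stated with the orders that we need.

**Lemma 1.** *Let $M_\varepsilon=M+\varepsilon N$ with $\operatorname{rank}N\le r$. Every minor of $M_\varepsilon$ is a polynomial of degree at most $r$. Hence each square submatrix is either singular for all $\varepsilon$ or has an inverse that is $O(\varepsilon^{-r})$.*

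**Proof.** Expand the minor by columns. The coefficient of $\varepsilon^i$ is a sum of determinants with $i$ columns taken from $N$, so it vanishes for $i>r$. The second assertion follows from Cramer's rule. □

**Lemma 2** (see Hoffman [13]). *For $M_\varepsilon$ as in Lemma 1, there is a constant $C$ such that the following holds for small $\varepsilon$. If the system $M_\varepsilon u=h$, $u\ge0$ is solvable and $v\ge0$, then it has a solution with*

$$\|u-v\|\le C\varepsilon^{-r}\|M_\varepsilon v-h\|.$$

**Proof.** Take any solution $u_0$, and put $d=u_0-v$ and $e=h-M_\varepsilon v$. Let $D$ be the set of solutions of $M_\varepsilon y=e$ in which each $y_j$ is zero or has the sign of $d_j$. This polyhedron is pointed and contains $d$. Hence $d=d'+d''$, where $d'$ is a convex combination of vertices of $D$ and $d''$ is a recession direction.

Each $d'_j$ lies between $0$ and $d_j$, so $u=v+d'$ is a nonnegative solution. The nonzero part of a vertex of $D$ is obtained by applying the inverse of a square submatrix of $M_\varepsilon$ to a subvector of $e$. Lemma 1 gives the bound. □

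**Lemma 3** (see Jeroslow [14]). *Suppose a linear program in standard form, with data rational in $\varepsilon$, has an optimal solution for arbitrarily small $\varepsilon>0$. Then there is one square submatrix whose primal and dual basic solutions are optimal for all small $\varepsilon$. Rows outside the submatrix receive the multiplier zero.*

**Proof.** For each $\varepsilon$ with an optimal solution, delete redundant rows and choose an optimal basis. Some submatrix is chosen along a sequence tending to zero. Its nonsingularity and optimality are sign conditions on finitely many rational functions, and these signs are constant for small $\varepsilon$. □

**Lemma 4.** *Let $u(\varepsilon)$ be a vector of rational functions that is nonnegative for small $\varepsilon$, and let $q$ be an integer. For all sufficiently large $\mu$, the Laurent coefficients of $u(\varepsilon)/(1-\mu\varepsilon)$ of order at most $q$ are nonnegative.*

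**Proof.** A nonzero component has the form $\sum_{i\ge h}a_i\varepsilon^i$ with $a_h>0$. After division by $1-\mu\varepsilon$, its coefficient of order $l\ge h$ is $\sum_{i=h}^{l}a_i\mu^{l-i}$. This is a polynomial in $\mu$ with leading coefficient $a_h$. Only finitely many such polynomials are involved. □

**Proof of Theorem 1.** Let $V$ be the optimal value of $L_k(\varphi)$, put $q=k+r$, and write $\Delta(\varepsilon)=(Z(\varepsilon)-\varphi(\varepsilon))/\varepsilon^k$.

We first show that $\liminf\Delta\ge V$. Take a feasible solution of $L_k(\varphi)$. Apply Lemma 2 to the matrix $[A_\varepsilon,-b]$, with $h=0$ and $v=(x(\varepsilon),t(\varepsilon))$. By (4), we obtain $(u,\tau)\ge0$ such that

$$A_\varepsilon u=\tau b,\qquad u=x(\varepsilon)+O(\varepsilon^{q+1-r}),\qquad \tau=t(\varepsilon)+O(\varepsilon^{q+1-r}). \tag{5}$$

In particular $\tau\to1$, so $u/\tau\in X(\varepsilon)$ for small $\varepsilon$. Since $q+1-r=k+1$,

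$$\tau\,(Z-\varphi)\ \ge\ c\cdot u-\tau\varphi\ =\ \sum_{i=-r}^{k}w_i\varepsilon^i+O(\varepsilon^{k+1})\ \ge\ w_k\varepsilon^k+O(\varepsilon^{k+1}).$$

Thus $\liminf\Delta\ge w_k$, as required.

Now let $\gamma$ be any real number below $\limsup\Delta$. For arbitrarily small $\varepsilon$, the system

$$A_\varepsilon u=b,\qquad c\cdot u-\sigma=\varphi(\varepsilon)+\gamma\varepsilon^k,\qquad u\ge0,\ \sigma\ge0$$

is solvable. Its right-hand side is bounded. By Lemma 3 with a zero objective, and by Lemma 1, it has a rational solution $(u(\varepsilon),\sigma(\varepsilon))=O(\varepsilon^{-r})$ valid for all small $\varepsilon$.

Choose $\mu>0$ by Lemma 4 for this solution. Let $x^i$ be the coefficient of $\varepsilon^i$ in $u(\varepsilon)/(1-\mu\varepsilon)$, and let $t_i=\mu^i$ for $i\ge0$. Dividing $A_\varepsilon u=b$ by $1-\mu\varepsilon$ and comparing coefficients shows that $S(q)$ holds. For $i\le k$, the number $w_i$ is the coefficient of $\varepsilon^i$ in

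$$\frac{c\cdot u-\varphi}{1-\mu\varepsilon}=\frac{\sigma}{1-\mu\varepsilon}+\frac{\gamma\varepsilon^k}{1-\mu\varepsilon}.$$

Hence $w_i\ge0$ for $i<k$, and $w_k\ge\gamma$. It follows that $V\ge\limsup\Delta$. □

The number $\bar z$ can be eliminated from (3). The proof shows that the constraint $t_1\ge0$ may be added. Introduce variables $\pi^0$ and $\pi^1$ with $\pi^iA\ge t_ic$, and replace $\bar z\,t_i$ by $\pi^i\cdot b$ for $i=0,1$. By duality the least possible value of $\pi^i\cdot b$ is $\bar z\,t_i$, so the optimum is unchanged. Thus, on the set where $z$ is finite, $z'_+(\theta)$ is itself the value function of one linear program of polynomial size whose matrix is affine in $\theta$.

## 3. Taylor series and limiting solutions

Suppose that $Z$ is finite for small $\varepsilon$. By Lemmas 1 and 3, there are rational primal and dual optimal solutions

$$\xi(\varepsilon)=O(\varepsilon^{-r}),\qquad \eta(\varepsilon)=O(\varepsilon^{-r}). \tag{6}$$

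Moreover, $Z$ is a quotient of two polynomials of degree at most $r$. Up to sign, the denominator is the determinant of the basis matrix, and the numerator is the determinant of that matrix bordered by $b$ and $c$.

To find $Z$, we adjoin the dual to $S(q)$, using the same multipliers $t_i$. With $\pi^{-r-1}=0$, let $H(q)$ consist of $S(q)$ and

$$\pi^iA+\pi^{i-1}G-s^i=t_i\,c,\qquad s^i\ge0,\qquad c\cdot x^i=\pi^i\cdot b,\qquad i=-r,\dots,q.$$

Define $\pi(\varepsilon)$ and $s(\varepsilon)$ in the same way as $x(\varepsilon)$.

**Theorem 2.** *Let $q\ge r$.*

(i) *$S(q)$ is solvable if and only if $X(\varepsilon)$ is nonempty for small $\varepsilon$.*

(ii) *$H(q)$ is solvable if and only if $Z$ is finite for small $\varepsilon$. Every solution then satisfies*

$$Z(\varepsilon)=\frac{c\cdot x(\varepsilon)}{t(\varepsilon)}+O(\varepsilon^{q+1-r}).$$

(iii) *Take any solution of $H(3r)$. The homogeneous linear equations*

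$$g(\varepsilon)\,c\cdot x(\varepsilon)-f(\varepsilon)\,t(\varepsilon)=O(\varepsilon^{2r+1}),$$

*in the coefficients of polynomials $f,g$ of degree at most $r$, have a solution with $g\ne0$. For every such solution, $Z=f/g$ for small $\varepsilon$.*

**Proof.** (i) If $S(q)$ is solvable, (5) produces a feasible point. Conversely, Lemmas 1 and 3 give a rational feasible solution that is $O(\varepsilon^{-r})$. Lemma 4 turns it into a solution of $S(q)$, as in the proof of Theorem 1.

(ii) Suppose that $Z$ is finite for small $\varepsilon$. Apply Lemma 4 to $(\xi,\ \eta A_\varepsilon-c)$. The coefficients of $\xi$, $\eta$, $\eta A_\varepsilon-c$ and $1$, each divided by $1-\mu\varepsilon$, solve $H(q)$.

Conversely, take a solution of $H(q)$. The primal is feasible for small $\varepsilon$ by (i). We also have

$$\pi(\varepsilon)A_\varepsilon-s(\varepsilon)-t(\varepsilon)c=\varepsilon^{q+1}\pi^qG.$$

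Split $\pi(\varepsilon)$ into its positive and negative parts and apply Lemma 2 as in (5). This shows that the dual is feasible for small $\varepsilon$. Hence $Z$ is finite and (6) is available. Now

$$c\cdot x(\varepsilon)\le\eta A_\varepsilon x(\varepsilon)=t(\varepsilon)Z(\varepsilon)+O(\varepsilon^{q+1-r}),$$

$$\pi(\varepsilon)\cdot b=\pi(\varepsilon)A_\varepsilon\xi\ge t(\varepsilon)Z(\varepsilon)+O(\varepsilon^{q+1-r}).$$

The two left sides are equal, which proves the estimate.

(iii) Write $Z=f_0/g_0$ with degrees at most $r$. By (ii), the equations are equivalent to $gZ-f=O(\varepsilon^{2r+1})$, so $(f_0,g_0)$ solves them. For any solution, $gf_0-fg_0$ is $O(\varepsilon^{2r+1})$ and has degree at most $2r$. It is therefore zero. □

Forming $H(3r)$ only requires copying the data, and (iii) requires only Gaussian elimination. The local form of $z$ is thus obtained from one ordinary system of linear inequalities and polynomially many arithmetic operations, for arbitrary real data. In particular, any strongly polynomial method for linear programming gives one for this problem.

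Applying the theorem to $G$ and $-G$ decides whether $z$ is finite near $\bar\theta$, and whether it is continuous, differentiable or analytic there. This test does not depend on a choice of basis.

We next consider the solutions themselves. We say that sets $Y(\varepsilon)$ *converge* to $Y$ if two conditions hold. Every point of $Y$ is a limit, as $\varepsilon\downarrow0$, of points of $Y(\varepsilon)$, and every cluster point of such points lies in $Y$. Call a solution of $S(q)$ or $H(q)$ *pole-free* if $x^i=0$ for all $i<0$.

**Theorem 3.** *The sets $X(\varepsilon)$ converge to the polyhedron*

$$X_0=\{x^0 \mid x^0 \text{ belongs to a pole-free solution of } S(r)\}.$$

*If $Z$ is finite for small $\varepsilon$, the sets $X^*(\varepsilon)$ converge to the polyhedron*

$$X_0^*=\{x^0 \mid x^0 \text{ belongs to a pole-free solution of } H(2r)\}.$$

**Proof.** For a pole-free solution of $S(r)$, the feasible points $u/\tau$ given by (5) tend to $x^0$.

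For a pole-free solution of $H(2r)$, put $v=x(\varepsilon)/t(\varepsilon)$. By (4) and Theorem 2(ii), $v$ satisfies the equations $A_\varepsilon v=b$ and $c\cdot v=Z(\varepsilon)$ up to $O(\varepsilon^{r+1})$. Lemma 2 gives a point of $X^*(\varepsilon)$ within $O(\varepsilon)$ of $v$, and $v$ tends to $x^0$.

Conversely, let $\bar x$ be a cluster point of $X(\varepsilon)$, or of $X^*(\varepsilon)$. Minimizing $\|u-\bar x\|_1$ over that set is a linear program with data rational in $\varepsilon$. By Lemma 3, it has a rational optimal solution $u(\varepsilon)$. Since $u(\varepsilon)$ tends to $\bar x$ along a sequence, it is analytic at zero and $u(0)=\bar x$.

Use $u(\varepsilon)$ as the primal solution in the construction of Theorem 2(i) or (ii). The resulting solution is pole-free and has $x^0=\bar x$. □

The polyhedron $X_0$ supplies the feasible region of a limiting program of the kind sought in [1, 2, 17], without any hypothesis. It does not involve the objective, and so it also serves for nonlinear problems.

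**Theorem 4.** *Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and let $v(\varepsilon)=\sup\{f(x)\mid x\in X(\varepsilon)\}$. Suppose that, for small $\varepsilon$, this supremum is attained in a fixed bounded set. Then $v(\varepsilon)=v_0+v_1\varepsilon+o(\varepsilon)$, where $v_0=\max_{X_0}f$ and*

$$v_1=\max\ \nabla f(x^0)\cdot(x^1-t_1x^0).$$

*The last maximum is taken over the pole-free solutions of $S(r+1)$ with $f(x^0)=v_0$.*

**Proof.** Choose a box containing the bounded set. Each vertex of its intersection with $X(\varepsilon)$ solves one of finitely many square subsystems. For small $\varepsilon$, the intersection is therefore the convex hull of fixed rational functions $u_1(\varepsilon),\dots,u_N(\varepsilon)$. These are bounded, hence analytic at zero. Thus

$$v(\varepsilon)=\max_\lambda f\Big(\sum_j\lambda_ju_j(\varepsilon)\Big),$$

where $\lambda$ ranges over the unit simplex.

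Danskin's theorem [7] states that the right derivative of a maximum of continuously differentiable functions over a compact index set is the largest derivative among the maximizers. It gives a fixed $\lambda$ for which the feasible curve $u(\varepsilon)=\sum_j\lambda_ju_j(\varepsilon)$ satisfies

$$v(\varepsilon)=f(u(0))+\varepsilon\,\nabla f(u(0))\cdot u'(0)+o(\varepsilon).$$

By Theorem 3, $u(0)\in X_0$ and every point of $X_0$ is a limit of feasible points. Hence $f(u(0))=\max_{X_0}f$. Lemma 4 turns $u$ into a pole-free solution of $S(r+1)$ with $x^0=u(0)$ and $x^1-t_1x^0=u'(0)$.

On the other hand, by (5), every pole-free solution of $S(r+1)$ yields feasible points

$$x^0+\varepsilon(x^1-t_1x^0)+O(\varepsilon^2).$$

If $f(x^0)=v_0$, it follows that $\nabla f(x^0)\cdot(x^1-t_1x^0)\le\nabla f(u(0))\cdot u'(0)$. □

## 4. Postoptimal analysis with programs of the original size

The staircase systems are larger than $P(\bar\theta)$ by a factor of order $r$. We now replace one large program by a sequence of small ones. The method rescales variables by powers of $\varepsilon$, in the spirit of Murota's combinatorial relaxation [16] and Chubanov's rescaling [6].

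We work in the ordered field $\mathbb R(\varepsilon)$, where a function is positive if it is positive for small $\varepsilon$. Let $\operatorname{ord}u$ be the order of $u$ at zero. A nonzero vector of a subspace $W\subseteq\mathbb R(\varepsilon)^N$ is *elementary* if its support is minimal.

Let $J(W)$ be the union of the supports of the nonnegative vectors of $W$. We use the following alternative [19], which holds over every ordered field. An index in $J(W)$ lies in the support of a nonnegative elementary vector of $W$. An index outside $J(W)$ lies in the support of a nonnegative elementary vector of $W^\perp$.

For $e\in\mathbb Z^N$, define a real subspace $W_e\subseteq\mathbb R^N$ as follows. Take each $u\in W$ with $\operatorname{ord}u_j\ge e_j$ for all $j$, and record the coefficient of $\varepsilon^{e_j}$ in each $u_j$. A *round* computes $J(W_e)$ and then increases $e_j$ by one for every $j\notin J(W_e)$.

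**Lemma 5.** *Suppose that each elementary vector of $W$ and of $W^\perp$ can be scaled so that its nonzero entries have orders in $[0,\rho]$. Start with $e=0$ and perform $2\rho+1$ rounds. Then $j\in J(W)$ if and only if $j\in J(W_e)$ in a majority of the rounds.*

**Proof.** Let $j\in J(W)$. Choose a nonnegative elementary vector $u\in W$ with $u_j\neq0$, scaled as in the hypothesis, and put

$$\alpha=\min_i(\operatorname{ord}u_i-e_i).$$

The vector $\varepsilon^{-\alpha}u$ gives a nonnegative vector of $W_e$ whose support is the set of minimizing indices. These indices therefore lie in $J(W_e)$, and their exponents do not change in the round. Each other term of the minimum is at least $\alpha+1$ and falls by at most one.

Hence $\alpha$ keeps its initial nonnegative value, and $e_j\le\operatorname{ord}u_j\le\rho$ throughout. So $j$ lies outside $J(W_e)$ in at most $\rho$ rounds.

Now let $j\notin J(W)$. Choose a nonnegative elementary vector $y\in W^\perp$ with $y_j\ne0$, scaled likewise. Let $l_i$ count the rounds so far in which $i\in J(W_e)$. Since $l_i+e_i$ is the same for all $i$, the expressions $\operatorname{ord}y_i-l_i$ and $\operatorname{ord}y_i+e_i$ have the same minimizing indices.

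Let $\bar y\ge0$ consist of the leading coefficients of $y$ at these indices and of zeros elsewhere. For $u\in W$ with $\operatorname{ord}u_i\ge e_i$ for all $i$, take the coefficient of order $\min_i(\operatorname{ord}y_i+e_i)$ in the identity $y\cdot u=0$. This shows that $\bar y$ is orthogonal to $W_e$.

The minimizing indices thus lie outside $J(W_e)$, and their counts $l_i$ do not change in the round. As before, $\min_i(\operatorname{ord}y_i-l_i)$ is constant and nonnegative. Hence $l_j\le\rho$. □

**Theorem 5.** *One can decide whether $Z$ is finite for small $\varepsilon$ by solving $4r+1$ ordinary linear programs, each with $O(n)$ rows and columns, and performing a number of arithmetic operations and comparisons polynomial in $m$ and $n$. If it is finite, the same computation finds the rational function $Z$ and the set of variables that are positive in some optimal solution for small $\varepsilon$.*

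**Proof.** Let $M_\varepsilon$ be the matrix of the homogeneous system

$$A_\varepsilon x=\tau b,\qquad \pi A_\varepsilon-s=\tau c,\qquad c\cdot x=\pi\cdot b.$$

Let $W$ be the projection of its null space on the $2n+1$ coordinates $u=(x,s,\tau)$. The part of $M_\varepsilon$ that depends on $\varepsilon$ has rank $\rho=2r$.

We check the hypothesis of Lemma 5. Given an elementary vector $u$ of $W$, choose $\pi$ of minimal support such that $(u,\pi)$ is in the null space. Then $(u,\pi)$ is elementary in the null space. An elementary vector of $W^\perp$, extended by zeros, is elementary in the row space of $M_\varepsilon$. In both cases Cramer's rule makes the vector proportional to one whose nonzero entries are, up to sign, minors of $M_\varepsilon$. By Lemma 1, these have orders in $[0,\rho]$.

To compute $W_e$, put $h=\rho+\max_je_j$. Take as unknowns the coefficients of each $u_j$ of orders $e_j,\dots,h$ and those of $\pi$ of orders $-\rho,\dots,h$. Impose the linear equations

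$$M_\varepsilon(u,\pi)=O(\varepsilon^{h+1}).$$

Every $u\in W$ with $\operatorname{ord}u_j\ge e_j$ for all $j$ has an accompanying $\pi=O(\varepsilon^{-\rho})$, by Lemma 1. Its truncation therefore solves these equations. Conversely, a solution can be made exact by subtracting a basic solution of the residual equations. This correction is $O(\varepsilon^{h+1-\rho})$, so it leaves the recorded coefficients unchanged. Thus Gaussian elimination yields $W_e$, described by at most $2n+1$ equations.

As in Freund, Roundy and Todd [12], the set $J(W_e)$ is the support of $y$ in any optimal solution of

$$\max\Big\{\sum_j y_j \;\Big|\; v\in W_e,\ y\le v,\ 0\le y\le1\Big\}.$$

Lemma 5 now finds $J(W)$ in $4r+1$ rounds.

A nonnegative vector of $W$ with $\tau>0$ is a multiple of an optimal primal-dual pair. By Lemma 3, $Z$ is therefore finite for small $\varepsilon$ exactly when the index of $\tau$ lies in $J(W)$. In that case, the indices of $x$ in $J(W)$ form the required set $\beta$.

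Every dual optimal solution has zero reduced costs on $\beta$. Hence $Z=c\cdot x$ for any solution of $A_\varepsilon x=b$ supported on $\beta$, whatever its signs. Such a solution is found by linear algebra, with minors of degree at most $r$. □

We end with three families of examples, all at $\bar\theta=0$ and with $\operatorname{rank}G=r$. They show that long horizons cannot be avoided.

**The last period.** Maximize $x_1$ subject to $x\ge0$ and

$$\theta x_j=x_{j+1}\quad(j<r),\qquad \theta x_r=0.$$

Then $Z=0$ for $\varepsilon>0$, so $L_k(0)$ has value zero. If its last period is deleted, the choice $x_j^{k+j-1}=\lambda$ for $j=1,\dots,r$, with all other variables zero, is feasible for every $\lambda\ge0$. The value becomes $+\infty$.

**The first period.** Take $c=0$ and the constraints $x\ge0$ and

$$\theta x_1=1,\qquad \theta x_{j+1}=x_j\quad(j<r).$$

Again $Z=0$ for $\varepsilon>0$. Every solution of the staircase system has $x_r^{-r}=1$, so starting one period later makes it infeasible. Thus neither end of the horizon in Theorem 1 can be shortened, for any $k$ or $r$.

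**A constant value function.** In the two preceding examples, $z(0)$ is infinite. The difficulty persists when $z$ is constant. For $r\ge2$, replace the equation $\theta x_1=0$ in (2) by

$$\theta y_{j-1}=y_j,\qquad j=1,\dots,r-1,$$

where $y_0=x_1$, $y_{r-1}=0$, and the other $y_j$ are new nonnegative variables. Then $z(\theta)=0$ for every $\theta$.

Suppose that (3) is cut off after a period $q$ with $1\le q\le r-1$. The first two equations of (2) bound its objective by 1. The bound is attained by setting $x_3^0=1$ and $y_j^{j+1}=1$ for $0\le j<q$, with all other variables zero. Each of these truncations therefore reports a marginal value of 1 for a function that is identically zero. The error is first detected in period $r$.
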